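# Facets of the Clique Pricing Polyhedron for an Arbitrary Number of Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clique pricing asks for revenue-maximizing tolls on the entry-exit pairs of a highway. Heilporn, Labbé, Marcotte and Savard introduced strengthened shortest path (SSP) and strengthened profit upper bound (SPUB) inequalities, and stated sufficient conditions for five of their families to define facets when there are two commodities. For any number of commodities, and positive reservation prices without ties, we give necessary and sufficient conditions for all five families. Under one further condition on the arc concerned, we lift the basic SPUB inequality to an explicit facet that may involve every commodity. When ties are allowed, we show that facets involving a bounded number of commodities can still be recognized in polynomial time.

**Keywords.** Network pricing, product pricing, mixed-integer programming, facets, lifting.

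## 1 Introduction

A firm that sets tolls on a network must anticipate that its customers will take the cheapest routes. Labbé et al. [9] modelled this situation as a bilevel program, and the work that followed is surveyed by Labbé and Violin [10]. When each entry-exit pair of a highway carries its own toll, one obtains the Clique Pricing Problem, which is closely related to the product pricing problem of Shioda et al. [14].

Its polyhedral study is due to Heilporn et al., who treated one commodity in [7] and two in [8]. In the latter paper they introduced the SSP and SPUB inequalities, stated sufficient conditions for these to define facets of the two-commodity polyhedron, and assessed the general case numerically. Fernandes et al. [5] and Bui et al. [2] later compared formulations of product and network pricing. Pacheco et al. [11] recently characterized valid inequalities that link binary leader decisions with shortest-path potentials. To our knowledge, it was not known when the inequalities of [8] define facets for three or more commodities.

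In the present paper, we consider $n\ge2$ toll arcs and any number $m\ge2$ of commodities. As in [8], reservation prices are positive. We obtain the following results.

- For data without ties (Assumption 2), we determine exactly when the inequalities (21)–(25) of [8] define facets (Theorems 1–3). The conditions can be checked in $O(mn\log n)$ operations. The four SPUB families are treated as special cases of two larger ones.
- For the same data, we lift inequality (22) of [8] in closed form. The result may involve all $m$ commodities, and defines a facet under a single condition on the arc whose revenue is bounded (Theorem 4).
- With or without ties, one can decide in polynomial time whether any given inequality involving a bounded number of commodities defines a facet of the $m$-commodity polyhedron (Theorem 5).

Section 2 recalls the model and Section 3 presents the inequalities. Section 4 contains the facet theorems, which Section 5 applies to random reservation prices. Statements and formulas of [8] are quoted from its 2009 report version.

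## 2 Mathematical formulation of the problem

Let $\mathcal A$ be the set of toll arcs and $\mathcal K$ the set of commodities. Commodity $k$ has demand $\eta^k$. It pays $c_a^k+t_a$ on the path through arc $a$, and $u^k$ on its toll-free path. Its reservation price for $a$ is $r_a^k=u^k-c_a^k$.

**Assumption 1** *All reservation prices are positive.*

The constants $M_a^k$ of [8] are then equal to $r_a^k$. Fix $N_a>\max_k r_a^k$, and abbreviate $w_a^k=r_a^kx_a^k-p_a^k$. The model of [8] maximizes $\sum_{k,a}\eta^kp_a^k$ subject to, for all $k\in\mathcal K$ and $a\in\mathcal A$,

$$\sum_{b\in\mathcal A}x_b^k\le1,\qquad x_a^k\in\{0,1\},\tag{1}$$

$$\sum_{b\in\mathcal A}w_b^k\ge r_a^k-t_a,\qquad w_a^k\ge0,\tag{2}$$

$$0\le p_a^k\le t_a\le p_a^k+N_a(1-x_a^k).\tag{3}$$

We denote by $\mathcal P$ the convex hull of the feasible points $(t,p,x)$.

We regard the toll-free path as an additional *option* $0$, and set $\mathcal O=\mathcal A\cup\{0\}$, $r_0^k=t_0=0$ and $x_0^k=1-\sum_{a\in\mathcal A}x_a^k$. For $T\subseteq\mathcal O$, let $x^k(T)=\sum_{b\in T}x_b^k$. The *surplus* of $k$ on option $b$ is $v_b^k=r_b^k-t_b$. Option $b$ is *optimal* for $k$ if it attains $U^k=\max_{c\in\mathcal O}v_c^k$.

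Constraints (1)–(3) force $p_a^k=t_ax_a^k$. The feasible points therefore correspond to the *states* $(t,\sigma)$, where $0\le t\le N$ and $\sigma(k)$ is an optimal option of $k$ for every $k$. In a state, $\sum_aw_a^k=U^k$.

The next assumption excludes finitely many hyperplanes from the space of data. It is in force everywhere except in Theorem 5 and its proof.

**Assumption 2** *(no ties) For all distinct $k,l\in\mathcal K$, each of the vectors $r^k$ and $r^l-r^k$ of $\mathbb R^{\mathcal O}$ has pairwise distinct entries.*

For $\emptyset\ne T\subsetneq\mathcal O$, we write $k\prec_Tl$ if

$$\min_{b\in T}(r_b^l-r_b^k)>\max_{c\in\mathcal O\setminus T}(r_c^l-r_c^k).$$

The following monotonicity property is classical (see Rochet [12] and [8, Lemma 1]).

**Lemma 1** *If $b$ is optimal for $k$ and $c$ is optimal for $l$, then $r_b^l-r_b^k\le r_c^l-r_c^k$. In particular, if $k\prec_Tl$ and $k$ has an optimal option in $T$, then every optimal option of $l$ lies in $T$.*

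**Proof** Add $v_b^k\ge v_c^k$ and $v_c^l\ge v_b^l$. □

## 3 Valid inequalities

Fix two distinct commodities $i$ and $j$, which are $k_1$ and $k_2$ in [8]. Let $d=r^j-r^i$, and order the options by increasing $d$. Any other commodity $k$ is called a *third* commodity, and we associate with it

$$y=r^i-r^k,\qquad z=r^j-r^k,\qquad\text{so that } d=z-y.$$

Two notions describe the position of $k$ relative to $i$ and $j$.

- Option $b$ *dominates* option $c$ (for $k$) if $y_b>y_c$ and $z_b>z_c$.
- Commodity $k$ *splits* $T$ if $i\prec_Tk\prec_Tj$, that is, if $y_b<y_c$ and $z_b>z_c$ for all $b\in T$ and $c\notin T$. Such a set $T$ is a final segment of the order.

For $S\subseteq\mathcal A$, the SSP inequality [8, (21)] reads

$$\sum_{b\in\mathcal A}w_b^i-\sum_{b\in\mathcal A\setminus S}(r_b^ix_b^j-p_b^j)\ge0.\tag{4}$$

In a state, let $\pi=0$ if $\sigma(j)\in S$, and $\pi=\sigma(j)$ otherwise. The slack of (4) is then $U^i-v_\pi^i\ge0$. A third commodity can strengthen this inequality in two ways.

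**Proposition 1** *Let $k$ be a third commodity.*

*(i) If $k$ splits $T$, and $S\cup\{0\}$ is contained in $T$ or disjoint from it, then the right-hand side of (4) can be replaced by $\gamma\,(x^j(T)-x^k(T))$, where $\gamma=\min_{c\notin T}y_c-\max_{b\in T}y_b>0$.*

*(ii) If $s\in S$, $y_s>0$, and no arc of $\mathcal A\setminus S$ dominates $s$, then it can be replaced by $\gamma x_s^k$, where*

$$\gamma=\min\{y_s-y_b:\ b=0,\text{ or } b\in\mathcal A\setminus S\text{ and }z_b>z_s\}>0.$$

**Proof** As $\sigma(k)$ is optimal for $k$, the slack of (4) is at least

$$v^i_{\sigma(k)}-v^i_\pi\ge y_{\sigma(k)}-y_\pi.$$

In (i), the new right-hand side is positive only if $\sigma(j)\in T$ and $\sigma(k)\notin T$, in which case $\pi\in T$. In (ii), it is positive only if $\sigma(k)=s$. Then either $\pi=0$, or $\pi\in\mathcal A\setminus S$ and $z_\pi>z_s$ by Lemma 1. In both cases the slack is at least $\gamma$. □

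We turn to the SPUB inequalities. The telescoping coefficients used below are modelled on the star inequalities of Atamtürk et al. [1] and the mixing inequalities of Günlük and Pochet [6].

Let $a$ be an arc with $d_a>0$. Choose options $b_0=0,b_1,\dots,b_q=a$ whose values $\theta_h=d_{b_h}$ are increasing, and set

$$T_h=\{b:d_b\ge\theta_h\}\quad(1\le h\le q),\qquad T'=T_q\setminus\{a\}.$$

These sets divide $\mathcal O$ into *layers* $L_0=\mathcal O\setminus T_1$, $L_h=T_h\setminus T_{h+1}$ for $1\le h<q$, and $L_q=T_q$. We write $\lambda(b)=\theta_h$ for $b\in L_h$, and

$$\Lambda=\sum_{h=1}^q(\theta_h-\theta_{h-1})\big(x^i(T_h)-x^j(T_h\setminus\{a\})\big).$$

**Proposition 2** *(layered SPUB inequalities) The following inequalities are valid:*

$$w_a^j\ge\Lambda,\tag{5}$$

$$w_a^j-w_a^i+r_a^i\big(x^j(T')-x^i(T')\big)\ge\Lambda.\tag{6}$$

*If either is tight in a state with $\sigma(i)\notin T_q$, then $j$ has an optimal option in the layer of $\sigma(i)$.*

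**Proof** The slack of (5) is

$$\lambda(\sigma(j))-\lambda(\sigma(i))\ \text{ if }\sigma(j)\ne a,\qquad U^j-\lambda(\sigma(i))\ \text{ if }\sigma(j)=a.\tag{7}$$

The first expression is nonnegative by Lemma 1. So is the second, since $U^j\ge0$ and $U^j\ge v^j_{\sigma(i)}=U^i+d_{\sigma(i)}$.

If $\sigma(i)\notin T_q$, the slack of (6) is (7) plus $r_a^ix^j(T')$. The added term is nonzero only when (7) is already positive, so (5) and (6) are then tight in the same states. If $\sigma(i)\in T_q$, Lemma 1 leaves three cases, and the slack of (6) is

$$0\ \text{ if }\sigma(i)=\sigma(j)=a,\qquad 0\ \text{ if }\sigma(i),\sigma(j)\in T',\qquad t_a\ \text{ if }\sigma(i)=a,\ \sigma(j)\in T'.\tag{8}$$

The last assertion follows from (7) when $\sigma(j)\neq a$. Otherwise $U^j=\lambda(\sigma(i))$. If $\sigma(i)\in L_0$, option $0$ is optimal for $j$. If not, $v^j_{\sigma(i)}\ge d_{\sigma(i)}\ge U^j$, so $\sigma(i)$ is optimal for $j$. □

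For $q=1$, (5) and (6) are the inequalities (22) and (24) of [8]. For $q=2$, with $\theta_1$ the smallest positive entry of $d$, they are (23) and (25).

The case $q=1$ of (5) can be lifted with all the commodities that split its cut. Let $T=\{b:d_b\ge d_a\}$, and let $\mathcal W$ consist of $i$ and all third commodities that split $T$. Index $\mathcal W=\{k_1,\dots,k_\nu\}$ so that the numbers

$$\mu_h=\min_{b\in T}\,(r_b^j-r_b^{k_h})$$

are nondecreasing, and set $\mu_0=0$. Since $0\notin T$, we have $\mu_1>0$, $k_\nu=i$ and $\mu_\nu=d_a$.

**Proposition 3** *(lifted SPUB inequality) The following inequality is valid:*

$$w_a^j\ge\sum_{h=1}^{\nu}(\mu_h-\mu_{h-1})\big(x^{k_h}(T)-x^j(T')\big).\tag{9}$$

*It is tight whenever $\sigma(j)\notin T$, and whenever $\sigma(i)\in T$ and $\sigma(j)\in T'$.*

**Proof** Lemma 1 gives $x^i(T)\le x^{k_h}(T)\le x^j(T)$. This proves all the assertions when $\sigma(j)\ne a$. If $\sigma(j)=a$, let $g$ be the largest index with $\sigma(k_g)\in T$, or $g=0$ if there is none. The right-hand side is at most $\mu_g$, and the left-hand side is $U^j\ge0$. For $g\ge1$, we have $U^j\ge v^j_{\sigma(k_g)}\ge U^{k_g}+\mu_g\ge\mu_g$. □

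Together with the valid inequalities $x^{k_h}(T)\ge x^i(T)$, inequality (9) implies [8, (22)].

## 4 Assessing the inequalities for any number of commodities

As in [8], we examine the hyperplanes that contain a given face. In a state, an affine function $\Phi$ of $(t,p,x)$ takes the value

$$\Phi=\varphi(t)+\sum_{k\in\mathcal K}f^k_{\sigma(k)}(t).$$

Here $\varphi$ is affine, $f_0^k=0$, and $f_b^k(t)=\beta_b^kt_b+\gamma_b^k$ collects the coefficients of $p_b^k$ and $x_b^k$. We call $\Phi$ an *equation* of an inequality if it vanishes in all tight states.

Given $\Phi$ and $k$, write $b\approx c$ if $f_b^k$ and $f_c^k$ are the same function of $t$. For $b\ne c$ this function is constant, because the two sides depend on different tolls.

An arc $e$ is *closed* if $\max_lr_e^l<t_e<N_e$, so that no commodity uses it. For $k\in\mathcal K$ and $D\subseteq\mathcal O$ with $|D|\ge2$, define tolls $\tau^k(D)$ by closing the arcs outside $D$ and setting $t_e=r_e^k-\xi$ on $D$. We take $\xi=0$ if $0\in D$. Otherwise $\xi$ is any number slightly below $\min_{e\in D}r_e^k$. These tolls satisfy $0<t<N$.

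**Lemma 2** *At $\tau^k(D)$, the optimal options of $k$ are those of $D$. Every $l\ne k$ has a single optimal option, namely the maximizer of $r^l-r^k$ over $D$. If $\Phi$ vanishes in all states with tolls near $\tau^k(D)$, then $b\approx c$ for all $b,c\in D$.*

**Proof** For $e\in D$ and every $l$, we have $v_e^l=\xi+r_e^l-r_e^k$. Closed arcs have negative surplus. If $0\notin D$, some toll is close to zero, so option $0$ is optimal for no commodity. This proves the first two assertions.

Near $\tau^k(D)$, the choices $\sigma(l)$ with $l\ne k$ are therefore fixed, while each $e\in D$ is optimal for $k$ on a nonempty open set. Hence $f_e^k=-\varphi-\sum_{l\ne k}f^l_{\sigma(l)}$ identically, for every $e\in D$. □

**Proposition 4** *The polyhedron $\mathcal P$ has full dimension $n(2m+1)$.*

**Proof** If $\Phi$ vanishes in all states, Lemma 2 with $D=\mathcal O$ gives $f^k=0$ for every $k$. Then $\varphi=0$. □

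Each of our inequalities thus defines a facet if and only if all its equations are multiples of its slack. Call a pair of options $(b,c)$ *flat* if every state with $\sigma(i)=b$ and $\sigma(j)=c$ is tight. The pair $(0,0)$ is flat for (4), (5), (6) and (9).

**Lemma 3** *Let $\Phi$ be an equation of one of these four inequalities.*

*(i) If $k$ is a third commodity and $(\arg\max_Dy,\ \arg\max_Dz)$ is flat, then all options of $D$ are equivalent under $\approx$.*

*(ii) If $d_b\le d_c$, then $i$ chooses $b$ and $j$ chooses $c$ on some nonempty open set of tolls.*

*(iii) If $f^k=0$ for all third commodities, then $\varphi=0$, and $f_b^i+f_c^j=0$ for every flat pair with $d_b\le d_c$.*

**Proof** Part (i) follows from Lemma 2. For (ii) with $b=c$, close all other arcs and, if $b\ne0$, take $t_b$ small. For $d_b<d_c$, take tolls near $\tau^i(\{b,c\})$ at which $i$ prefers $b$. Part (iii) follows from (ii), applied first to $(0,0)$. □

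The cuts defined by the sets that $k$ splits divide the ordered set $\mathcal O$ into intervals, which we call the *blocks* of $k$. The next lemma is an instance of the classical decomposition of a partial order into an ordinal sum.

**Lemma 4** *Join two options whenever one dominates the other for $k$. The connected components of this graph are the blocks of $k$.*

**Proof** Write $b\triangleright c$ if $y_b<y_c$ and $z_b>z_c$. This relation is transitive and implies $d_b>d_c$. Two distinct options are related by it, in one direction or the other, exactly when they are not adjacent.

Suppose that $b\triangleright c$ with $b,c$ in different components, and let $b'$ be adjacent to $b$. Then $b'\triangleright c$, since $c\triangleright b'$ would give $b\triangleright b'$. The same argument applies to the neighbours of $c$. The components are therefore totally ordered by $\triangleright$, so they are intervals separated by cuts that $k$ splits. Conversely, no edge crosses such a cut. □

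With these lemmas in hand, we can characterize the SSP facets.

**Theorem 1** *Under Assumptions 1 and 2, the SSP inequality (4) defines a facet of $\mathcal P$ if and only if:*

*(i) $0<d_s<\max_{b\in\mathcal A}d_b$ for every $s\in S$;*

*(ii) for every third commodity $k$, each $s\in S$ with $r_s^k<r_s^i$ is dominated by an arc of $\mathcal A\setminus S$;*

*(iii) every set split by a third commodity meets $S$ and does not contain $0$.*

**Proof** *Necessity.* In each case we exhibit an equation that is not a multiple of the slack.

If $d_s<0$ for some $s\in S$, then $\sigma(j)=s$ implies $U^i>0$. Hence $x_s^j=0$ on the face.

Next, suppose that $s\in S$ maximizes $d$ over $\mathcal A$, and consider a tight state with $\sigma(i)=s$. By Lemma 1, $\sigma(j)\in\{s,0\}$, so $\pi=0$ and $U^i=0$. Hence $w_s^i=0$ on the face. This is not a multiple of the slack, since $n\ge2$.

If (ii) fails, Proposition 1(ii) gives $x_s^k=0$ on the face. Finally, suppose that (i) holds and that a set $T$ split by $k$ violates (iii). Either $0\in T$, and then $S\subseteq T$ because $T$ is a final segment, or $T$ is disjoint from $S\cup\{0\}$. In both cases, Proposition 1(i) and Lemma 1 give $x^k(T)=x^j(T)$ on the face.

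*Sufficiency.* The pairs $(b,b)$ with $b\in\mathcal O\setminus S$ and $(0,s)$ with $s\in S$ are flat. Let $\Phi$ be an equation and $k$ a third commodity. Lemma 3(i) with $D=\{0,s,c\}$ gives

$$s\in S,\quad y_s<0<z_s,\quad y_c\le0,\quad z_c\le z_s\quad\Longrightarrow\quad c\approx s\approx0.\tag{10}$$

We claim that $b\approx c$ whenever $b$ dominates $c$. If $b\notin S$, apply Lemma 3(i) with $D=\{b,c\}$. If $b\in S$, then $y_b<z_b$ by (i), and there are three cases.

- If $y_b>0$, then by (ii) an arc outside $S$ dominates both $b$ and $c$.
- If $z_b<0$, then option $0$ dominates both.
- If $y_b<0<z_b$, then (10) applies.

This proves the claim. By Lemma 4, the options of each block are equivalent.

If there are several blocks, (iii) shows that the first contains $0$ and the last contains some $s\in S$. Then $s\triangleright0$, and $s\triangleright c\triangleright0$ for every $c$ in an intermediate block. By (10), all these options are equivalent to $0$. In every case, $f^k=0$.

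Lemma 3(iii) now gives $\varphi=0$, $f_s^j=0$ for $s\in S$, and $f_b^j=-f_b^i$ for $b\notin S$. Write $f_b^i=g_b(r_b^i-t_b)$ with $g_b$ affine, and let $e$ maximize $d$ over $\mathcal A$. By (i), $e\notin S$.

For $c\neq e$, consider $\tau^i(\{e,c\})$. There $j$ chooses $e$, or possibly $0$ when $c=0$, so both choices of $i$ give tight states. Taking $c=0$ yields $g_e(0)=0$. Taking $c\in\mathcal A$ yields $g_c(\xi)=g_e(\xi)$ for all $\xi$ in an interval. Hence $g_b(\xi)=\beta\xi$ for a common $\beta$, and $\Phi$ is $\beta$ times the slack. □

We now consider the layered SPUB inequalities.

**Theorem 2** *Under Assumptions 1 and 2, inequality (5) defines a facet of $\mathcal P$ if and only if:*

*(i) $|L_h|\ge2$ for $1\le h<q$;*

*(ii) no third commodity splits any of $T_1,\dots,T_q$;*

*(iii) there is no commodity $k\ne j$ for which $a$ maximizes $r^j-r^k$ over $\mathcal O$.*

**Proof** *Necessity.* Suppose that $L_h=\{b\}$ with $1\le h<q$, and consider a tight state. By (7), $\sigma(j)=b$ implies $\sigma(i)=b$. If $\sigma(i)=b\ne\sigma(j)$, then $\sigma(j)=a$ and $d_b=U^j\ge U^i+d_b$, so $t_b=r_b^i$. Hence $w_b^i=r_b^ix_b^j-p_b^j$ on the face.

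Suppose that $k$ splits $T_h$. If $\sigma(i)\in T_h$, then $\sigma(k)\in T_h$. If the state is tight and $\sigma(i)\notin T_h$, then $j$ has an optimal option outside $T_h$ by Proposition 2, so $\sigma(k)\notin T_h$. Hence $x^k(T_h)=x^i(T_h)$ on the face.

Suppose that $k$ violates (iii), and consider a tight state with $\sigma(k)=a$. By Lemma 1, $a$ is the only optimal option of $j$. Proposition 2 then gives $\sigma(i)\in T_q$, and (7) gives $t_a=r_a^i$. Hence $p_a^k=r_a^ix_a^k$ on the face.

None of these equations involves $p_a^j$, so none is a multiple of the slack.

*Sufficiency.* By (7), a pair $(b,c)$ is flat if $b$ and $c$ lie in the same layer and $c\ne a$. Let $\Phi$ be an equation. After subtracting a multiple of the slack, we may assume that $f_a^j$ is constant. We must show that $\Phi=0$.

*Step 1.* Let $k$ be a third commodity, and let $b$ dominate $c$. If $b\ne a$, Lemma 3(i) gives $b\approx c$. If $b=a$, let $e$ maximize $z$ over $\mathcal O$, so that $e\ne a$ by (iii), and take $D=\{a,c,e\}$. The maximizer of $y$ over $D$ is $e$ or $a$. In the latter case $d_e>d_a$, so $e\in T'$. In both cases the pair in Lemma 3(i) is flat, and $a\approx c$. By Lemma 4, the options of each block are equivalent.

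Now let $k$ split a set $T$ different from $T_1,\dots,T_q$. Let $b$ be the first option of $T$ and $c$ its predecessor. They lie in the same layer, and $b\ne a$. Lemma 3(i) with $D=\{b,c\}$ gives $b\approx c$. By (ii), all options are therefore equivalent, and $f^k=0$.

*Step 2.* Lemma 3(iii) now applies, and $\varphi=0$. The layers $L_1,\dots,L_q$ have at least two options each, by (i) and by (iii) with $k=i$.

Let $b$ be the first option of a layer $L_h$ and $c$ any other option of it. Then $f_b^i=-f_c^j$, and this function is a constant $\gamma_h$ because its two sides depend on different tolls. The flat pairs $(e,e)$ with $e\ne a$ then give $f^i=\gamma_h$ on $L_h$ and $f^j=-\gamma_h$ on $L_h\setminus\{a\}$. Since $0\in L_0$, these identities hold with $\gamma_0=0$, also when $L_0=\{0\}$.

*Step 3.* For $0\le h\le q$, consider a state with

$$t_a=r_a^j-\theta_h,\qquad t_{b_h}=r^i_{b_h},\qquad\sigma(i)=b_h,\qquad\sigma(j)=a,\tag{11}$$

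and all other arcs closed. These choices are optimal, since $v_a^i\le0=v^i_{b_h}$ and $v_a^j=v^j_{b_h}=\theta_h\ge0$. The state is tight by (7), so $f_a^j+\gamma_h=0$. The case $h=0$ gives $f_a^j=0$, and then every $\gamma_h$ vanishes. □

**Theorem 3** *Under Assumptions 1 and 2, inequality (6) defines a facet of $\mathcal P$ if and only if conditions (i) and (ii) of Theorem 2 hold, together with:*

*(iii′) either $T'=\emptyset$, or $\max_{c\in T'}r_c^k>r_a^k$ for $k=j$ and for every third commodity $k$ that splits $T'$.*

**Proof** *Necessity.* The arguments given above for (i) and (ii) use tightness only in states with $\sigma(i)\notin T_q$. There (5) and (6) are tight together, so those arguments apply.

Suppose that (iii′) fails for $k$, so that $r_c^k<r_a^k$ on $T'\neq\emptyset$. If $\sigma(i)\in T'$, then $\sigma(k)\in T'$. Conversely, consider a tight state with $\sigma(k)\in T'$. Then $\sigma(j)\in T'$, and $t_a>0$, since otherwise $k$ would prefer $a$. By (7) and (8), $\sigma(i)\in T'$. Hence $x^k(T')=x^i(T')$ on the face, which is therefore not a facet.

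*Sufficiency.* A pair is flat if both its options lie in the same one of the classes $L_0,\dots,L_{q-1},\{a\},T'$. Let $\Phi$ be an equation, normalized as before so that $f_a^j$ is constant.

Let $k$ be a third commodity. All pairs $(b,b)$ are flat, so the options of each block are equivalent. If $k$ splits a set other than $T'$, then by (ii) the two options next to the cut lie in the same class, and Lemma 3(i) makes them equivalent. Thus $f^k=0$, unless $k$ splits $T'$.

In that case, $f^k$ vanishes outside $T'$ and the options of $T'$ are equivalent. Choose $c\in T'$ with $r_c^k>r_a^k$. Set $t_a=0$, close the arcs other than $a$ and $c$, and let $t_c$ vary around $r_c^k-r_a^k$. By Assumption 2, the choices of all commodities other than $k$ stay fixed, with $\sigma(i)=a$ and $\sigma(j)=c$. These states are tight by (8). Commodity $k$ chooses $c$ on one side and $a$ on the other. Comparing the two affine functions of $t_c$ gives $f_c^k=0$, so again $f^k=0$.

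As in Step 2 above, $\varphi=0$, and $f^i=\gamma_h=-f^j$ on $L_h$ for $h<q$. The states (11) with $h<q$ give $f_a^j=0$ and $\gamma_h=0$. The flat pair $(a,a)$ gives $f_a^i=0$.

If $T'\ne\emptyset$, choose $c\in T'$ with $r_c^j>r_a^j$. Set $t_a=0$, close the arcs other than $a$ and $c$, and take

$$\max\{0,\ r_c^i-r_a^i\}<t_c<r_c^j-r_a^j.$$

This interval is nonempty because $d_c>d_a$. On it, $\sigma(i)=a$, $\sigma(j)=c$ and the state is tight, so $f_c^j=0$. The flat pairs within $T'$ then show that $f^i$ and $f^j$ vanish on $T'$. Hence $\Phi=0$. □

For the lifted inequality, no condition on split sets is needed.

**Theorem 4** *Under Assumptions 1 and 2, inequality (9) defines a facet of $\mathcal P$ provided that there is no commodity $k\ne j$ for which $a$ maximizes $r^j-r^k$ over $\mathcal O$.*

**Proof** Let $\Phi$ be an equation, normalized so that $f_a^j$ is constant. By Proposition 3, the flat pairs used in Theorem 2 for $q=1$ are flat for (9). Moreover $|T|\ge2$, by the hypothesis with $k=i$. Step 1 of that proof therefore shows that $f^k=0$ for every third commodity outside $\mathcal W$. For $k\in\mathcal W\setminus\{i\}$, it shows that $f^k$ vanishes outside $T$ and equals a constant $\gamma^k$ on $T$.

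In a state that realizes one of these flat pairs, all commodities of $\mathcal W$ are on the same side of $T$ as $i$ and $j$. By Lemma 3(ii), we get $\varphi=0$, and for each such pair with $d_b\le d_c$,

$$f_b^i+f_c^j=0\ \text{ if }b,c\notin T,\qquad f_b^i+f_c^j=-\sum_{k\in\mathcal W\setminus\{i\}}\gamma^k\ \text{ if }b\in T,\ c\in T'.$$

As in Step 2, $f^i$ and $f^j$ vanish outside $T$, $f^i$ is a constant $\gamma^i$ on $T$, and $f^j=-\sum_{k\in\mathcal W}\gamma^k$ on $T'$.

For $0\le g\le\nu$, close the arcs outside $T$ and set $t_b=r_b^j-\mu_g$ on $T$. These tolls lie in $[r_b^i,r_b^j]$, since $0\le\mu_g\le d_a\le d_b$. Arc $a$ is optimal for $j$, with surplus $\mu_g$. The best surplus of $k_h$ on $T$ is $\mu_g-\mu_h$. We may thus assign $k_1,\dots,k_g$ to arcs of $T$ and the other members of $\mathcal W$ to option $0$. The resulting state is tight, so

$$f_a^j+\gamma^{k_1}+\dots+\gamma^{k_g}=0\qquad(0\le g\le\nu).$$

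All these constants vanish, and $\Phi=0$. □

As an illustration, take two arcs and $(r_1^k,r_2^k)=(k,2k)$ for $k=1,\dots,m$. Let $i=1$, $j=m$ and $a=1$. Inequality [8, (22)] defines a facet only if $m=2$, because every third commodity splits $\{1,2\}$. Its lifted version

$$p_1^m\le m\,x_1^m-\sum_{k=1}^{m-1}\big(x_1^k+x_2^k-x_2^m\big)$$

defines a facet for every $m$.

For $m=2$, the same data show that Propositions 10 and 11 in the report version of [8] need an additional hypothesis. With $S=\{2\}$, inequality (4) is the sum of the valid inequalities $w_2^1\ge0$ and $w_1^1\ge x_1^2-p_1^2$. With $a=2$ and $q=1$, inequality (5) is the sum of $w_2^1\ge0$ and $w_2^2\ge4x_2^1-p_2^1$. These cases are excluded by Theorem 1(i) and Theorem 2(iii).

The conditions of Theorems 1–3 are easy to test. Once the options are sorted by $d$, running minima and maxima of $y$ and $z$ give all sets split by $k$. Sorting by $y$ and keeping a running maximum of $z$ settles domination. The total is $O(mn\log n)$ operations.

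Our last result allows ties and applies to arbitrary inequalities. It covers, for instance, the constraints of the model and the remaining SSP family [8, (20)]. Its proof is given in the appendix.

**Theorem 5** *Fix an integer $\kappa$. Consider rational data satisfying Assumption 1, and a rational inequality that involves the tolls and the variables of at most $\kappa$ commodities. In polynomial time, one can decide whether it is valid for $\mathcal P$ and, if so, compute the dimensions of $\mathcal P$ and of the face it defines.*

## 5 Results for random reservation prices

The product pricing instances tested in [8] have random reservation prices. We consider the continuous model $r_a^k=\ell+M\rho_a^k$, where $\ell\ge0$, $M>0$, and the $\rho_a^k$ are independent and uniform on $[0,1]$.

**Proposition 5** *Let $0<\varepsilon\le1/2$. With probability at least $1-2m^3e^{-\varepsilon^3n/3}$, the following hold simultaneously for all $i\ne j$, where $E_{ij}=\{a\in\mathcal A:\rho_a^i<\rho_a^j\le1-\varepsilon\}$:*

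*(i) inequality (4) defines a facet for every $S\subseteq E_{ij}$;*

*(ii) inequalities (5) and (6) define facets whenever $a\in E_{ij}$ and $|L_h|\ge2$ for $1\le h<q$.*

**Proof** Assumptions 1 and 2 hold almost surely, and by scaling we may take $M=1$. For every ordered pair $(i,j)$, we ask for an arc $e$ with $d_e>1-\varepsilon$. For every third commodity, we also ask for arcs $b$ and $c$ with

$$y_b,z_b>1-\varepsilon,\qquad y_c,z_c<-\varepsilon.$$

A given arc meets these three requirements with respective probabilities $\varepsilon^2/2$, $\varepsilon^3/3$ and $(1-\varepsilon)^3/3$, each at least $\varepsilon^3/3$. By independence across arcs and a union bound, all the required arcs exist with the stated probability.

Assume that they do. An option $o$ with $y_o,z_o\le1-\varepsilon$ is dominated by $b$. Any other option is an arc with $\rho_o^k<\varepsilon$, and so dominates $c$. Since $b$ dominates $c$, the graph of Lemma 4 is connected, and no set is split.

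The arc $b$ lies outside $E_{ij}$ and dominates every arc of $E_{ij}$. The arc $e$ satisfies $d_e>d_a$ and $r_e^j>r_a^j$ for every $a\in E_{ij}$. All the conditions of Theorems 1–3 follow. □

For fixed $\varepsilon$, the probability tends to one as $n\to\infty$, even with $m=\lfloor e^{\varepsilon^3n/10}\rfloor$ commodities.

## 6 Conclusion

For positive reservation prices without ties, the facet property of the inequalities (21)–(25) of [8] is decided by examining the other commodities one at a time. For the basic SPUB inequality, under the condition of Theorem 4, the commodities that destroy this property can be lifted into a new facet.

Several questions remain. With ties, our criterion is an algorithm rather than a list of conditions. We have not determined when the inequalities of Proposition 1 define facets, nor treated the variant with triangle and monotonicity constraints. The new inequalities have also yet to be tested within a branch-and-cut algorithm.

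## Appendix. Proof of Theorem 5

Call a polytope of tolls a *difference polytope* if it is defined by constraints $t_b-t_c\le\text{const}$ with $b,c\in\mathcal O$ and $t_0=0$. Its faces are again difference polytopes. The description of choice regions by such constraints, and their closure under componentwise minima, are familiar from tropical convexity (see Develin and Sturmfels [4], Crowell and Tran [3]). We use the fact that linear programs and affine hulls of rational polyhedra can be computed in polynomial time [13].

**Reduction.** Let $J$ be the set of commodities in the inequality. For each of the at most $(n+1)^\kappa$ assignments $\sigma_J$ of options to $J$, the tolls that make $\sigma_J$ optimal form a difference polytope. The slack is affine on it, so validity can be tested by linear programming. If the inequality is valid, the tight tolls form a face $C$ of this polytope.

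For each nonempty $C$, we construct polynomially many linear conditions on the coefficients of $\Phi$. They hold exactly when $\Phi$ vanishes in all states that have $t\in C$ and extend $\sigma_J$. Gaussian elimination then gives the space of equations, and hence the dimension of the face. The inequality $0\ge0$ gives the dimension of $\mathcal P$ in the same way.

Fix $\sigma_J$ and $C$, and let $\delta=\dim C$. For $k\notin J$, let $R_b^k=\{t\in C: b\text{ is optimal for }k\}$. Changing the choice of $k$ alone preserves tightness, so we must have

$$f_b^k=f_c^k\quad\text{on }R_b^k\cap R_c^k\qquad(k\notin J,\ b,c\in\mathcal O).\tag{12}$$

Under (12), the value of $\Phi$ depends on $t$ only. It defines a continuous piecewise affine function $\Psi$ on $C$, and it remains to express that $\Psi=0$. For $\delta=0$ this is one linear condition, so assume $\delta\ge1$. Among options of a commodity whose surpluses coincide on all of $C$, we keep only one.

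**Walls.** A *wall* is a polytope $W=R_b^k\cap R_c^k$ of dimension $\delta-1$, where both $R_b^k$ and $R_c^k$ have dimension $\delta$. It spans a hyperplane $H$ of $\operatorname{aff}C$ that separates these two regions, and so $H$ meets the relative interior of $C$. Orient each such hyperplane. Define an affine function on $\operatorname{aff}C$ by

$$\Delta_W=\sum(f_b^k-f_c^k),$$

where the sum runs over all triples $(k,b,c)$ that yield the polytope $W$ with $R_b^k$ on the positive side.

**Lemma 5** *Under (12), $\Psi$ is affine on $C$ if and only if $\Delta_W=0$ for every wall $W$.*

**Proof** Consider the arrangement of all hyperplanes of $\operatorname{aff}C$ of the form $\{v_b^k=v_c^k\}$. The function $\Psi$ is affine on each of its chambers in $C$. Let $t$ be a relative interior point of $C$ that lies on exactly one hyperplane $H$ of the arrangement. The affine expressions of $\Psi$ on the two sides of $H$ at $t$ differ by

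$$\sum_{W\subseteq H,\ t\in W}\Delta_W.\tag{13}$$

Any two chambers are connected by such crossings. Hence $\Psi$ is affine if all $\Delta_W$ vanish.

Conversely, let $\Psi$ be affine, and let $H$ be spanned by a wall. Then (13) is the zero function for almost every $t\in C\cap H$.

The space $\operatorname{aff}C$ is defined by difference equations. These partition $\mathcal O$ into classes within which toll differences are constant, and passing to $H$ merges exactly two classes. Fix an option $e$ in the merged class. If $W=R_b^k\cap R_c^k$ is a wall in $H$, then $t_b-t_c$ is constant on $H$ but not on $\operatorname{aff}C$. So $b$ lies in the merged class, and $t_b-t_e$ is constant on $H$.

Use the coordinates $s_o=t_o-t_e$ for $o\in\mathcal O$, which determine $t$. In these coordinates $C\cap H$ is closed under componentwise minima, because it is defined by difference constraints. On $H$, optimality of $b$ for $k$ amounts to a lower bound on each coordinate $s_o$. Every wall $W\subseteq H$ therefore has a least point $\omega_W$, and

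$$W=\{s\in C\cap H:\ s\ge\omega_W\}.$$

In particular, distinct walls in $H$ have distinct least points.

Suppose that some wall in $H$ has $\Delta_W\ne0$. Among these walls, choose one for which $\omega_W$ is minimal. No other such wall $W'$ contains $\omega_W$, since this would give $\omega_{W'}\le\omega_W$. As walls are closed, some neighbourhood of $\omega_W$ avoids all these $W'$. It meets $W$ in a set of positive $(\delta-1)$-dimensional measure, on which (13) equals $\Delta_W\ne0$. This is a contradiction. □

To finish, choose successively for each $k\notin J$ an option $b_k$ such that the intersection of the regions $R^k_{b_k}$ chosen so far has dimension $\delta$. This is possible because the regions of each commodity cover $C$. If $\Psi$ is affine, it vanishes on $C$ exactly when

$$\varphi+\sum_{k\in J}f^k_{\sigma_J(k)}+\sum_{k\notin J}f^k_{b_k}=0\quad\text{on }\operatorname{aff}C.\tag{14}$$

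The required conditions are (12), (14), and $\Delta_W=0$ for all walls. There are $O(mn^2)$ triples $(k,b,c)$, and the walls can be found and compared by linear programming. Each condition is imposed on an affine basis of a known rational space. The construction is therefore polynomial. □
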